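# A randomized conjugate-gradient-type method within a logarithmic factor of ideal GMRES on linear monotone systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conjugate gradient methods are applied to monotone equations in the hope of combining small storage with the speed that clustered eigenvalues give in the symmetric case. We prove, in exact arithmetic, that this combination is attainable for every nonsingular linear monotone system. The method is conjugate gradients squared (CGS) with a Gaussian shadow vector and one random rank-one modification. It stores a fixed number of vectors and scalars, and it needs no transpose and no spectral information. Suppose that some polynomial $p$ of degree $s$ satisfies $p(0)=1$ and $\|p(A)\|\le\epsilon\le1/2$. Then, with probability at least $1-\gamma$, the method reaches relative residual $\epsilon$ in $O(s\ln(2n\kappa/\gamma))$ iterations, where $n$ is the dimension and $\kappa$ the condition number. Without monotonicity, the method obeys a pseudospectral bound of GMRES type. For nonsingular diagonalizable matrices, we also prove that the unmodified CGS and biconjugate gradient methods with a Gaussian shadow vector obey eigenvalue bounds of GMRES type with high probability.

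**AMS subject classifications (2020):** Primary 65F10; Secondary 47H05, 65H10, 68W20.

**Keywords:** Monotone equations; Eigenvalue clustering; Short recurrences; Biconjugate gradients; Ideal GMRES.

## 1 Introduction

A monotone system is an equation
$$F(x)=0,\qquad x\in\mathbb R^n,\tag{1}$$
whose mapping satisfies
$$(F(x)-F(y))^T(x-y)\ge0\qquad\text{for all }x,y\in\mathbb R^n.\tag{2}$$
When $n$ is large, schemes modelled on the conjugate gradient (CG) method are attractive because they store only a few vectors. Many of them combine a CG direction, such as that of Dai and Kou [5], with the projection step of Solodov and Svaiter [18]. Recently, Ahmed et al. [1] chose the Dai–Kou parameter with the aim of clustering the eigenvalues of a direction matrix, on the ground that clustering speeds up linear CG. Their convergence theorem gives no rate.

Behind that work lies a basic question: can a method with the storage of CG retain its speed when symmetry is replaced by monotonicity? The question already arises for
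$$F(x)=Ax-b,\tag{3}$$
which is the case studied here.

Let $\mathcal P_k$ be the set of complex polynomials of degree at most $k$ with $p(0)=1$. For a compact set $K\subset\mathbb C$, put
$$m_k(K)=\min_{p\in\mathcal P_k}\max_{z\in K}|p(z)|,\qquad \psi_k(A)=\min_{p\in\mathcal P_k}\|p(A)\|,$$
where $\|\cdot\|$ is the Euclidean or spectral norm. For symmetric positive definite $A$, the CG method reduces the error in the energy norm by at least the factor $\psi_k(A)=m_k(\operatorname{sp}A)$, without knowing the spectrum $\operatorname{sp}A$. This is why it benefits from clusters.

For nonsymmetric $A$, the number $\psi_k(A)$ is called the *ideal GMRES* value [11]. It bounds the relative residual of GMRES. The usual eigenvalue, field-of-values and pseudospectral estimates for GMRES are upper bounds on $\psi_k(A)$. For example [14, 17],
$$\psi_k(A)\le\kappa_V\,m_k(\operatorname{sp}A),\qquad \psi_k(A)\le\frac{\operatorname{length}(\partial\Lambda_\delta)}{2\pi\delta}\,m_k(\Lambda_\delta).\tag{4}$$
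Here $\kappa_V=\|V\|\|V^{-1}\|$ for an eigenvector matrix $V$, and $\Lambda_\delta=\{z:\sigma_{\min}(zI-A)\le\delta\}$ is the pseudospectrum. However, GMRES stores $k$ vectors. Faber and Manteuffel [7] showed that exactly optimal short recurrences of CG type exist only for very special matrices.

The biconjugate gradient method (BiCG) [9] and its transpose-free form CGS [19] do have short recurrences. Their known general estimates, and those of related methods, involve quantities produced by the run itself, such as the conditioning of the Lanczos basis [2, 10, 22]. Joubert [12] showed that a random shadow vector avoids exact breakdown, and Sonneveld [20] gave a heuristic statistical model for the related IDR methods. Sketched GMRES [15] is provably near-optimal, but its sketch has on the order of $k^2$ entries. The recent complexity results [4, 6] count matrix-vector products over classes of matrices and do not limit storage.

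**Remark 1.** To our knowledge, no a priori estimate comparable with (4) was known for BiCG or CGS on general matrices. Nor was any method with $O(n)$ storage known to come within a logarithmic factor of ideal GMRES on all nonsingular monotone matrices.

The results of this article are as follows. They assume exact arithmetic and a nonsingular $A$, and they hold with high probability.

- For diagonalizable $A$, the unmodified BiCG and CGS methods with a Gaussian shadow vector obey the first bound in (4), up to factors polynomial in $k$ and $\kappa_V$. The bound is on the error, and for CGS it is squared (Theorem 1).
- With one random rank-one modification, CGS obeys a squared pseudospectral bound for all $\delta<\sigma_{\min}(A)$ at once, up to factors polynomial in $n$ and $\|A\|/\delta$ (Theorem 2).
- For monotone $A$, however nonnormal, the modified method needs at most a logarithmic factor more iterations than ideal GMRES (Theorem 3).

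Section 2 presents the algorithm and the identities behind it. Section 3 proves the convergence results, Section 4 gives applications, and Section 5 concludes.

## 2 Motivation and algorithm

We make the following assumptions. The first holds throughout Sections 2 and 3, and the second only where it is stated.

**Assumption 1.** $F$ is given by (3) with $A\in\mathbb R^{n\times n}$ nonsingular. We write $\bar x=A^{-1}b$ and $\kappa=\|A\|\|A^{-1}\|$.

**Assumption 2.** $F$ is monotone, that is, $x^TAx\ge0$ for all $x\in\mathbb R^n$.

The analysis starts from the observation that the CGS error is the gradient, with respect to the shadow vector, of a scalar rational function of low degree. At a random point, such a gradient cannot be much larger than the function. This suffices when $\kappa_V$ is moderate.

For strongly nonnormal matrices we also need a derivative with respect to the matrix. We therefore put $r_0=-F(x_0)$ and apply CGS to
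$$By=r_0,\qquad B=A+r_0w^T,$$
with a random vector $w$. This changes neither the Krylov spaces of $r_0$ nor the direction of the solution. A product with $B$ costs one evaluation of $F$, since $Au=F(x_0+u)+r_0$.

**Algorithm 1**

*Data:* $x_0$ with $F(x_0)\ne0$, a tolerance $\epsilon\in(0,1)$, and a switch $\tau\in\{0,1\}$.

*Initialization:* Draw independent standard Gaussian vectors $g,v\in\mathbb R^n$. Set $k=0$, $y_0=0$, $u_0=d_0=r_0=-F(x_0)$ and $w=\tau\|Ar_0\|\|r_0\|^{-2}v$.

1. If $\|r_k\|\le\epsilon\,|1-w^Ty_k|\,\|r_0\|$, return $x_k=x_0+y_k/(1-w^Ty_k)$.
2. Compute $\vartheta_k=g^Tr_k/g^TBd_k$ and $q_k=u_k-\vartheta_kBd_k$.
3. Compute $y_{k+1}=y_k+\vartheta_k(u_k+q_k)$ and $r_{k+1}=r_k-\vartheta_kB(u_k+q_k)$.
4. Compute $\beta_k=g^Tr_{k+1}/g^Tr_k$, $u_{k+1}=r_{k+1}+\beta_kq_k$ and $d_{k+1}=u_{k+1}+\beta_k(q_k+\beta_kd_k)$.
5. Increase $k$ by one and go to step 1.

For $\tau=0$ this is Sonneveld's CGS with shadow vector $g$. Each iteration uses two evaluations of $F$ and $O(n)$ further operations, and the total storage is $O(n)$.

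In the analysis we let the recurrences run until $r_k=0$ and keep the iterates constant afterwards. We define $x_k$ as in step 1 and put
$$\varrho_k=\min\{1,\|F(x_k)\|/\|F(x_0)\|\},$$
with $\varrho_k=1$ if $w^Ty_k=1$. Let $\ell\le n$ be the degree of the minimal polynomial of $r_0$ with respect to $A$. It is the same for $B$. Finally, set
$$\mu_j=g^TB^jr_0,\qquad c_0=1+w^TA^{-1}r_0.$$

**Lemma 1.** Almost surely, $B$ is nonsingular, the first $\ell$ iterations are well defined, and $x_\ell=\bar x$. For $k\le\ell$ we have $r_k=r_0-By_k=\phi_k(B)^2r_0$, where $\phi_k$ is the unique member of $\mathcal P_k$ with
$$g^TB^j\phi_k(B)r_0=0,\qquad 0\le j<k.\tag{5}$$
Moreover, if $1+w^TA^{-1}r_k\neq0$, then $x_k$ is defined and
$$-F(x_k)=\frac{r_k}{1-w^Ty_k}=\frac{c_0r_k}{1+w^TA^{-1}r_k}.\tag{6}$$

*Proof.* We have $\det B=c_0\det A\ne0$ almost surely. We use the standard description of BiCG and CGS [12, 17, 19]. If
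$$\det(\mu_{i+j})_{0\le i,j<l}\ne0\quad\text{and}\quad\det(\mu_{i+j+1})_{0\le i,j<l}\ne0\qquad(1\le l\le k),$$
then the first $k$ steps of both methods are defined, with residuals $\phi_k(B)r_0$ and $\phi_k(B)^2r_0$, respectively.

Fix $w$ with $c_0\ne0$, and let $l\le\ell$. The vectors $r_0,\dots,B^{l-1}r_0$ are independent, so some $g$ gives $\mu_0=\dots=\mu_{l-2}=0$ and $\mu_{l-1}=1$. The first determinant is then $\pm1$. Hence it is a nonzero polynomial in $g$ and almost surely does not vanish. The second determinant is treated in the same way, starting from $Br_0$. By uniqueness, $\phi_\ell$ is the normalized minimal polynomial, so $r_\ell=0$.

Finally, $r_k=(1-w^Ty_k)r_0-Ay_k$. Multiplication by $w^TA^{-1}$ gives $1+w^TA^{-1}r_k=c_0(1-w^Ty_k)$. These two equations prove (6). □

All bounds below are trivial for $k\ge\ell$. We therefore fix $k<\ell$, write $\phi=\phi_k$, and regard
$$E=g^TB^{-1}\phi(B)^2r_0$$
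as a function of $(g,w)$. This number is known as the error of the BiCG approximation to $g^TB^{-1}r_0$ [21]. With $B_z=(zI-B)^{-1}$, define
$$S(z)=g^TB_zr_0,\qquad R(z)=g^TB_z\phi(B)r_0,\qquad h(z)^T=g^TBB_z.$$
By (5), $R(z)=O(z^{-k-1})$ at infinity. Identity (9) below was suggested by the Poisson bracket on rational functions that underlies the Toda lattice [8], but its proof is direct.

**Lemma 2.** Almost surely, for every $p\in\mathcal P_k$,
$$E=g^TB^{-1}\phi(B)p(B)r_0=\frac{\det(\mu_{i+j-1})_{0\le i,j\le k}}{\det(\mu_{i+j-1})_{1\le i,j\le k}}.\tag{7}$$
In particular, $R(0)=-E$. Furthermore,
$$\nabla_gE=B^{-1}r_k,\tag{8}$$
and for $z\notin\operatorname{sp}B$,
$$R(z)^2=S(z)\big(h(z)^T\nabla_gE-E\big)-h(z)^T\nabla_wE.\tag{9}$$

*Proof.* The polynomial $(\phi(z)-p(z))/z$ has degree less than $k$, so (5) gives the first equality in (7). The choice $p=1$ gives $R(0)=-E$.

Conditions (5) say that $\phi$ is the stationary point on $\mathcal P_k$ of the quadratic form $p\mapsto g^TB^{-1}p(B)^2r_0$, whose matrix is $(\mu_{i+j-1})_{0\le i,j\le k}$. The stationary value is a Schur complement, which is the quotient in (7). By stationarity, first derivatives of $E$ may be computed with $\phi$ held fixed. This proves (8).

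By continuity, it suffices to prove (9) for $z\ne0$. Write $\langle f\rangle=\frac1{2\pi i}\oint f(\zeta)\,d\zeta$, where the contour consists of small circles about the eigenvalues of $B$, leaving $0$ and $z$ outside. If $f$ is rational with finite poles only in $\operatorname{sp}B$, then $\langle f/(z-\zeta)\rangle$ is the value at $z$ of the strictly proper part of $f$.

We have $\phi S=\Psi+R$, where $\Psi$ is a polynomial of degree less than $k$. Since $R=O(z^{-k-1})$, the strictly proper part of $\phi^2S$ is $\phi R$. That of $\phi^2S^2$ is $2\Psi R+R^2=2S\phi R-R^2$. Hence
$$h(z)^T\nabla_gE=\Big\langle\frac{\phi^2S}{z-\zeta}\Big\rangle=(\phi R)(z),\qquad\Big\langle\frac{\phi^2S^2}{z-\zeta}\Big\rangle=(2S\phi R-R^2)(z).\tag{10}$$

Next, $E=\langle\phi^2S/\zeta\rangle$ and $\nabla_wS(\zeta)=S(\zeta)B_\zeta r_0$. Thus $\nabla_wE=\langle\phi^2SB_\zeta r_0/\zeta\rangle$. Using
$$BB_zB_\zeta=\frac{\zeta B_\zeta-zB_z}{z-\zeta},\qquad\frac{z}{\zeta(z-\zeta)}=\frac1{z-\zeta}+\frac1\zeta,$$
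we obtain
$$h(z)^T\nabla_wE=\Big\langle\frac{\phi^2S^2}{z-\zeta}\Big\rangle-S(z)\Big(\Big\langle\frac{\phi^2S}{z-\zeta}\Big\rangle+E\Big).$$
Substituting (10) gives (9). □

## 3 Convergence results

We begin with a form of Kane's anticoncentration inequality [13]. The proof combines his rotation argument with the classical proof of Kolmogorov's inequality for conjugate functions.

**Lemma 3.** Let $f$ be a real polynomial of degree at most $m$, and let $X$ be a standard Gaussian vector. Then, for $t>0$,
$$\Pr\big(\|\nabla f(X)\|>t|f(X)|\big)\le6m/t.$$
Consequently, if $Q=f_1/f_2$ with $\deg f_i\le m_i$ and $f_2\not\equiv0$, then
$$\Pr\big(\|\nabla Q(X)\|>t|Q(X)|\big)\le12(m_1+m_2)/t.\tag{11}$$

*Proof.* We may assume that $f$ is not constant. Let $Y$ be an independent copy of $X$, and put $T(\theta)=f(X\cos\theta+Y\sin\theta)$. Almost surely, this is a nonzero trigonometric polynomial of degree at most $m$. Reflecting roots in the unit circle where necessary, we can write
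$$|T(\theta)|=C\prod_{j=1}^{2m}|1-a_je^{i\theta}|,\qquad|a_j|\le1.$$
Then $T'/T=\operatorname{Im}H(e^{i\theta})$, where
$$H(\zeta)=\frac12\sum_{j=1}^{2m}\frac{1+a_j\zeta}{1-a_j\zeta}$$
has positive real part in the unit disc.

For $\lambda>0$, the bounded harmonic function $\operatorname{Re}\big(H/(H+\lambda)\big)$ is nonnegative, is at least $1/2$ where $|H|\ge\lambda$, and equals $m/(m+\lambda)$ at the origin. So $|T'|\ge\lambda|T|$ on at most a fraction $2m/\lambda$ of the circle. By rotation invariance of $(X,Y)$,
$$\Pr\big(|Y^T\nabla f(X)|\ge\lambda|f(X)|\big)\le2m/\lambda.$$
Given $X$, the inequality $|Y^T\nabla f(X)|\ge\frac23\|\nabla f(X)\|$ has probability at least $1/2$. The choice $\lambda=2t/3$ proves the first claim. Applying it to $f_1$ and $f_2$ with $t/2$ in place of $t$, and using the quotient rule, gives (11). □

Our first theorem concerns the classical methods.

**Theorem 1.** Let Assumption 1 hold, let $A$ be diagonalizable, and let $\tau=0$. Denote by $x_k^{\rm BiCG}$ the BiCG iterate with the same starting point and shadow vector. For each $k$ and $\gamma\in(0,1)$, put $C_k=34(2k+1)^{3/2}/\gamma$. Then, with probability at least $1-\gamma$,
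$$\|x_k-\bar x\|\le\big(C_k\,\kappa_V\,m_k(\operatorname{sp}A)\big)^2\|x_0-\bar x\|$$
and
$$\|x_k^{\rm BiCG}-\bar x\|\le C_k\,\kappa_V^2\,m_k(\operatorname{sp}A)\,\|x_0-\bar x\|.$$

*Proof.* Put $e_k=\bar x-x_k=\phi(A)^2e_0$. By (8), $e_k=\nabla_gE$. If $E\equiv0$, then $e_k=0$, and $\phi(A)e_0=0$ because $A$ is diagonalizable. We may therefore assume that $E\ne0$ almost surely.

Let $\hat g$ be the orthogonal projection of $g$ onto $\operatorname{span}\{e_0,\dots,A^{2k}e_0\}$. The variable
$$\Theta=\|\hat g\|\|e_k\|/|E|$$
depends only on the direction of $\hat g$, so it is independent of $\|\hat g\|$. By Markov's inequality, $\|\hat g\|^2\le2(2k+1)$ with probability at least $1/2$. The determinants in (7) have degrees $k+1$ and $k$ in $g$. Thus (11) gives
$$\tfrac12\Pr(\Theta>t)\le\Pr\Big(\|\nabla_gE\|>\frac{t|E|}{\sqrt{2(2k+1)}}\Big)\le\frac{12\sqrt2\,(2k+1)^{3/2}}t.$$
Hence $\Theta\le C_k$ with probability at least $1-\gamma$.

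Write $A=VDV^{-1}$ with $D$ diagonal, and put $\xi=V^{-1}e_0$. The Cauchy–Schwarz inequality gives
$$\|\phi(D)\xi\|^2\le\|\phi(D)^2\xi\|\|\xi\|\le\|V^{-1}\|^2\|e_k\|\|e_0\|.$$
Therefore every polynomial $p$ satisfies
$$\|p(A)\phi(A)e_0\|\le\kappa_V\max_{\operatorname{sp}A}|p|\;\|e_k\|^{1/2}\|e_0\|^{1/2}.\tag{12}$$
By (7), $\|e_k\|\le\Theta\|p(A)\phi(A)e_0\|$ for all $p\in\mathcal P_k$. Together with (12), this proves the first bound. The BiCG error is $\phi(A)e_0$, so (12) with $p=1$ proves the second. □

To remove $\kappa_V$, we take $\tau=1$ from now on. Rescaling $A$ or $r_0$ does not change $\varrho_k$, so we normalize $\|A\|=\|r_0\|=1$. Put
$$A_z=(zI-A)^{-1},\qquad N(z)=\max\{1,\|A_z\|\}.$$
Call a rational function $U$ *admissible* if its poles lie in $\operatorname{sp}A$, if $U(z)=O(z^{-k-1})$ at infinity, and if $|U|^2\le N^3$ outside $\operatorname{sp}A$. Let $Z_k$ be the supremum of $|U(0)|^2$ over all admissible $U$. The next lemma reduces convergence to this deterministic quantity.

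**Lemma 4.** Let $\tau=1$ and $\gamma\in(0,1)$. For each $k$, with probability at least $1-\gamma$,
$$\varrho_k\le\Pi Z_k,\qquad\text{where }\Pi=10^9\kappa^2(n/\gamma)^7.$$

*Proof.* We have $w=\eta v$ with $\eta=\|Ar_0\|\in[1/\kappa,1]$. Put $\nu=\sqrt{6n/\gamma}$ and $\Gamma=72n^2/\gamma$. Each of the inequalities
$$\|(g,v)\|\le\nu,\qquad\|\nabla_{(g,v)}E\|\le\Gamma|E|,\qquad|c_0|\ge\gamma/3\tag{13}$$
fails with probability at most $\gamma/3$, for the following reasons.

- For the first, use Markov's inequality.
- For the second, $\mu_j$ has degree at most $j+1$ in $(g,v)$ when $j\ge0$, while $\mu_{-1}=g^TA^{-1}r_0/c_0$. After multiplication by $c_0$, both determinants in (7) are polynomials of degree at most $k(k+1)+1\le n^2$. Now apply (11).
- For the third, $c_0-1$ is a centred Gaussian variable. Whatever its variance, its density is less than $1/2$ on $[-4/3,-2/3]$.

Assume (13). Define $c(z)=1-w^TA_zr_0$ and $U=cR$. Then $c(0)=c_0$ and $c(\infty)=1$. The Sherman–Morrison formula gives
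$$cB_z=cA_z+A_zr_0w^TA_z,\qquad cS=g^TA_zr_0.$$
Thus the poles of $U$ lie in $\operatorname{sp}A$. Also $U=O(z^{-k-1})$ and $U(0)=-c_0E$.

Since $\|w\|\le\nu$ and $\|B\|\le2\nu$, we have
$$|c|\le2\nu N,\qquad|cS|\le\nu N,\qquad\|cB_z\|\le3\nu N^2,\qquad\|ch\|\le6\nu^3N^2.$$
Moreover, $\|\nabla_wE\|\le\kappa\Gamma|E|$. Multiplying (9) by $c^2$, we find that outside $\operatorname{sp}A$,
$$|U|^2\le\big(6\nu^4\Gamma N^3+2\nu^2N^2+12\nu^4\kappa\Gamma N^3\big)|E|\le20\nu^4\kappa\Gamma|E|\,N^3.$$
If $E\ne0$, then $U/\sqrt{20\nu^4\kappa\Gamma|E|}$ is admissible. So, in every case,
$$c_0^2|E|\le20\nu^4\kappa\Gamma Z_k.$$
By (8),
$$\|r_k\|\le2\nu\Gamma|E|\le40\nu^5\kappa\Gamma^2Z_k/c_0^2.$$
It follows that both $|c_0|\|r_k\|$ and $|w^TA^{-1}r_k|$ are at most
$$360\,\nu^6\kappa^2\Gamma^2\gamma^{-2}Z_k\le\Pi Z_k/2.$$
If $\Pi Z_k\le1$, the claim follows from (6). Otherwise it holds because $\varrho_k\le1$. □

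**Theorem 2.** Let Assumption 1 hold and let $\tau=1$. For each $k$ and $\gamma\in(0,1)$, with probability at least $1-\gamma$,
$$\varrho_k\le10^9\kappa^2\Big(\frac n\gamma\Big)^7\inf_{0<\delta<\sigma_{\min}(A)}\Big(\frac{\|A\|}\delta\Big)^3m_k(\Lambda_\delta)^2.$$

*Proof.* Normalize as above. Let $U$ be admissible and let $p\in\mathcal P_k$. The function $pU$ is analytic on the closure of $\mathbb C\setminus\Lambda_\delta$ and vanishes at infinity. Since $0\notin\Lambda_\delta$ and $N=1/\delta$ on $\partial\Lambda_\delta$, the maximum principle gives
$$|U(0)|\le\delta^{-3/2}\max_{\Lambda_\delta}|p|.$$
Now apply Lemma 4. □

A small value of $\|p(A)\|$ need not make $|p|$ small on $\Lambda_\delta$, unless $\delta$ is extremely small. To compare with ideal GMRES, we will therefore average the logarithm of the resolvent norm instead of taking its maximum.

We recall some facts from potential theory [16]. Let $K$ be a finite union of nondegenerate continua, and let $\mathcal D$ be the unbounded component of its complement. The Green function with pole at infinity has the form
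$$G(z)=\int\ln|z-\xi|\,d\pi(\xi)+\text{const},$$
where $\pi$ is a probability measure on $K$. It is continuous on $\mathbb C$, positive and harmonic in $\mathcal D$, and zero elsewhere. The Bernstein–Walsh inequality states that $|p|\le e^{sG}\max_K|p|$ whenever $\deg p\le s$. Finally, let $\omega_z$ be the harmonic measure of $\mathcal D\cup\{\infty\}$ at $z$. If $u$ is subharmonic in $\mathcal D$, upper semicontinuous on $\overline{\mathcal D}$ and bounded above, then $u(z)\le\int u\,d\omega_z$.

**Lemma 5.** Suppose that $K$ is as above and lies in $\{\zeta:\operatorname{Re}\zeta\ge0,\ a\le|\zeta|<2^Ja\}$, where $a>0$ and $J$ is a positive integer. Then
$$\int G(-\bar\zeta)\,d\omega_0(\zeta)\le36J\,G(0).$$

*Proof.* The domain $\mathcal D$ contains the origin and the open left half-plane. If $\operatorname{Re}\xi\ge0$, then
$$|z-\xi||z+\xi|\le|z|^2+|\xi|^2\le\big||z|+\xi\big|^2.$$
Hence $G(z)+G(-z)\le2G(-|z|)$, and so $G(z)\le2G(-|z|)$. Harnack's inequality in the left half-plane now gives
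$$G(-\bar\zeta)\le4G(-t)\qquad\text{for }t\le|\zeta|\le2t.\tag{14}$$

For $t>0$, let $\Delta$ be the disc $|z+t|\le t/2$. The function
$$W(z)=2\operatorname{Re}\frac z{z+t}+\frac{9G(z)}{G(-t)}$$
is harmonic in $\mathcal D\setminus\Delta$ and tends to $+\infty$ at infinity. On $\partial\Delta$, its first term is at least $-2$, and $G\ge G(-t)/3$ by Harnack's inequality. Thus $W\ge1$ there. On $\partial\mathcal D$,
$$W(\zeta)=\frac{2|\zeta|^2+2t\operatorname{Re}\zeta}{|\zeta|^2+2t\operatorname{Re}\zeta+t^2},$$
which is nonnegative, and is at least $1$ when $|\zeta|\ge t$. Comparing $W(z)$ with $\omega_z(\{|\zeta|\ge t\})$ by the maximum principle, we get
$$\omega_0(\{|\zeta|\ge t\})\le W(0)=9G(0)/G(-t).\tag{15}$$

By (14) and (15), each of the $J$ annuli $2^ja\le|\zeta|<2^{j+1}a$ contributes at most $36G(0)$ to the integral. □

**Lemma 6.** Let Assumptions 1 and 2 hold, with $\|A\|=1$. Suppose that $\psi_s(A)\le\psi$, where $0<\psi\le1/2$, and put $J=\lceil\log_2(10\kappa)\rceil$. Then
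$$Z_k\le(32\kappa)^3\psi^{k/(2s)}\qquad\text{for all }k\ge1000sJ.$$

*Proof.* Choose $p\in\mathcal P_s$ with $\|p(A)\|\le\psi$. Put $\theta=\sqrt\psi$, $a=1/(4\kappa)$ and
$$\mathcal O=\{z:\ |p(z)|<\theta,\ \operatorname{Re}z>-a,\ 2a<|z|<2\}.$$
This open set contains $\operatorname{sp}A$. It is semialgebraic, so it has finitely many components. Let $\mathcal D$, $G$ and $\omega_z$ correspond to $K=\overline{\mathcal O}$. Then $\mathcal D$ contains the half-plane $\operatorname{Re}z<-a$ and the disc $|z|<2a$, and $\overline{\mathcal D}$ contains no eigenvalue. The Bernstein–Walsh inequality gives
$$|p|\le\theta e^{sG},\qquad\text{and hence}\qquad e^{-G(0)}\le\psi^{1/(2s)}.\tag{16}$$

Let $z^*=-2a-\bar z$ be the reflection of $z$ in the line $\operatorname{Re}z=-a$. We claim that
$$N(z)\le32\kappa\,e^{sG(z^*)}\qquad\text{for }z\in\partial\mathcal D.\tag{17}$$
By monotonicity, $\|A_z\|\le1/a$ on that line. The function
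$$P(z)=(p(z)I-p(A))A_z$$
is a matrix polynomial of degree less than $s$. By (16), it satisfies $\|P\|\le(2\theta/a)e^{sG}$ on the line. In the half-plane $\operatorname{Re}z>-a$, the function $\ln\|P(z)\|-sG(z^*)$ is subharmonic and tends to $-\infty$ at infinity. Therefore
$$\|P(z)\|\le(2\theta/a)\,e^{sG(z^*)}\qquad\text{for }\operatorname{Re}z\ge-a.$$

Now let $z\in\partial\mathcal D\subset\partial\mathcal O$. If $|p(z)|=\theta$, then
$$\|A_z\|\le\frac{\|P(z)\|}{\theta-\psi}\le\frac4\theta\|P(z)\|\le\frac8a\,e^{sG(z^*)}.$$
Otherwise $\operatorname{Re}z=-a$, $|z|=2a$ or $|z|=2$, and in each of these cases $\|A_z\|\le1/a$. This proves (17).

We apply Lemma 5 to the translate $K+a$, and use Harnack's inequality twice in the disc $|z|<2a$. This yields
$$\int G(z^*)\,d\omega_0\le3\int G(z^*)\,d\omega_{-a}\le108J\,G(-a)\le324J\,G(0).\tag{18}$$

If $U$ is admissible, then $\ln|U|^2+2kG$ is subharmonic in $\mathcal D$ and bounded above. By (17) and (18),
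$$\ln|U(0)|^2+2kG(0)\le3\int\ln N\,d\omega_0\le3\ln(32\kappa)+972sJ\,G(0).$$
For $k\ge1000sJ$, this gives $|U(0)|^2\le(32\kappa)^3e^{-kG(0)}$. The result follows from (16). □

We can now state the main result.

**Theorem 3.** Let Assumptions 1 and 2 hold, let $\tau=1$, and let $\gamma\in(0,1)$. Suppose that $\psi_s(A)\le\psi$ for some $s\ge1$ and $0<\psi\le1/2$. Then, for each $k\ge1000s\lceil\log_2(10\kappa)\rceil$, with probability at least $1-\gamma$,
$$\varrho_k\le10^{14}\kappa^5(n/\gamma)^7\,\psi^{k/(2s)}.\tag{19}$$
Consequently, with probability at least $1-\gamma$, Algorithm 1 returns a point with $\|F(x_k)\|\le\epsilon\|F(x_0)\|$ after
$$O\Big(s\ln\frac{2n\kappa}\gamma+s\,\frac{\ln(1/\epsilon)}{\ln(1/\psi)}\Big)\tag{20}$$
iterations, where the implied constant is absolute. In particular, if $\psi_s(A)\le\epsilon\le1/2$, then $O(s\ln(2n\kappa/\gamma))$ iterations suffice.

*Proof.* Inequality (19) follows from Lemmas 4 and 6. The least permitted $k$ for which its right-hand side is at most $\epsilon$ is bounded by (20). If $\varrho_k\le\epsilon<1$, then (6) shows that the test in step 1 is met at or before iteration $k$. The last statement is the case $\psi=\epsilon$. □

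The algorithm uses none of $s$, $\psi$, $p$ and $\kappa$. Thus (20) holds for the best pair $(s,\psi)$ that the matrix admits.

## 4 Applications

### 4.1 Clustered spectra and comparison with Krylov methods

Theorem 3 turns any estimate $\psi_s(A)\le1/2$ for a monotone matrix into an iteration bound with $O(n)$ storage. For example, let $0<\alpha\le1$, and let $A$ be orthogonally similar to $\operatorname{diag}(A_1,A_2)$, where
$$\|A_1-\alpha I\|\le\alpha/2,\qquad\|A_2-I\|\le1/2.$$
The blocks may be defective, and $\kappa$ is of order $1/\alpha$. The polynomial $p(z)=(1-z/\alpha)(1-z)^j$ with $j=\lceil\log_2(5/\alpha)\rceil$ satisfies $\|p(A)\|\le1/2$. With probability at least $1-\gamma$, Algorithm 1 with $\tau=1$ therefore needs
$$O\big(\ln(2\kappa)\,\ln(2n\kappa/(\epsilon\gamma))\big)$$
iterations, without being told where the clusters are.

For a random initial error, Theorem 1 also compares BiCG with the best point of the Krylov space at the same step.

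**Corollary 1.** Let $A$ be nonsingular and diagonalizable. Suppose that $e_0=\bar x-x_0$ is standard Gaussian and independent of $g$. For each $k$ and $\gamma\in(0,1/3)$, with probability at least $1-3\gamma$,
$$\|x_k^{\rm BiCG}-\bar x\|\le41\,\big(n(2k+1)\big)^{3/2}\gamma^{-5/2}\kappa_V^2\min_{p\in\mathcal P_k}\|p(A)e_0\|.$$

*Proof.* For each eigenvalue $\lambda$, choose a unit left eigenvector $u$. Then $\|p(A)e_0\|\ge|p(\lambda)||u^*e_0|$. The real or the imaginary part of $u^*e_0$ has variance at least $1/2$, so $\Pr(|u^*e_0|\le t)\le1.2t$. Hence, with probability at least $1-\gamma$,
$$\min_{p\in\mathcal P_k}\|p(A)e_0\|\ge\frac{\gamma}{1.2n}\,m_k(\operatorname{sp}A).$$
Also, $\|e_0\|\le\sqrt{n/\gamma}$ with probability at least $1-\gamma$. Combining these bounds with Theorem 1 proves the claim. □

### 4.2 Newton steps for nonlinear monotone systems

Let $F$ in (1) be monotone and continuously differentiable. At a point $x$ with $F(x)\ne0$, the inexact Newton projection method of [18] asks for a vector $d$ with
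$$\|F(x)+(F'(x)+\lambda I)d\|\le\rho\lambda\|d\|,\tag{21}$$
where $\lambda>0$ and $0<\rho<1$.

The matrix $A=F'(x)+\lambda I$ satisfies Assumptions 1 and 2, with $\kappa\le\bar\kappa:=1+\|F'(x)\|/\lambda$. A relative residual of at most $\rho/(2\bar\kappa)$ implies $\|F(x)\|\le2\|Ad\|\le2\bar\kappa\lambda\|d\|$, and hence (21).

If $\psi_s(A)\le1/2$, Theorem 3 therefore produces such a step, with probability at least $1-\gamma$, using
$$O\big(s\ln(2n\bar\kappa/(\rho\gamma))\big)$$
exact Jacobian-vector products and $O(n)$ storage.

## 5 Conclusion

For nonsingular linear monotone systems, a randomized short recurrence comes within a logarithmic factor of the iteration count of ideal GMRES. In this sense, the storage of CG and its automatic use of clustering both survive the loss of symmetry. The same approach gives probabilistic a priori bounds for the classical BiCG and CGS methods on diagonalizable matrices.

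The results have three limits. They assume exact arithmetic, and CGS is known to be sensitive to rounding. The constants are crude, and no numerical experiments are reported. Theorem 3 compares with ideal GMRES, while GMRES itself can be faster on a particular right-hand side. It remains open whether Theorem 3 holds without the rank-one modification, and whether a numerically stable variant has the same guarantee.

## References

[1] Ahmed, K., Waziri, M.Y., Murtala, S., Halilu, A.S., Abdullahi, H. and Musa, Y.B. *An efficient Dai-Kou-type method with image de-blurring application*, Iran. J. Numer. Anal. Optim.

[2] Bank, R.E. and Chan, T.F. *An analysis of the composite step biconjugate gradient method*, Numer. Math. 66 (1993), 295–319.

[3] Benedicks, M. *Positive harmonic functions vanishing on the boundary of certain domains in $\mathbb R^n$*, Ark. Mat. 18 (1980), 53–72. (The comparison argument for (15) is in the spirit of a lemma of this paper.)

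[4] Chen, C., Epperly, E.N., Mahoney, M.W., Meyer, R.A. and Urschel, J. *A new angle on matrix-vector complexity*, arXiv:2611.31955 (2026).

[5] Dai, Y.H. and Kou, C.X. *A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search*, SIAM J. Optim. 23 (2013), 296–320.

[6] Dereziński, M., Epperly, E.N. and Meyer, R.A. *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842 (2026).

[7] Faber, V. and Manteuffel, T. *Necessary and sufficient conditions for the existence of a conjugate gradient method*, SIAM J. Numer. Anal. 21 (1984), 352–362.

[8] Faybusovich, L. and Gekhtman, M. *Poisson brackets on rational functions and multi-Hamiltonian structure for integrable lattices*, Phys. Lett. A 272 (2000), 236–244.

[9] Fletcher, R. *Conjugate gradient methods for indefinite systems*, in: Numerical Analysis, Lecture Notes in Math. 506, Springer (1976), 73–89.

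[10] Freund, R.W. and Nachtigal, N.M. *QMR: a quasi-minimal residual method for non-Hermitian linear systems*, Numer. Math. 60 (1991), 315–339.

[11] Greenbaum, A. and Trefethen, L.N. *GMRES/CR and Arnoldi/Lanczos as matrix approximation problems*, SIAM J. Sci. Comput. 15 (1994), 359–368.

[12] Joubert, W. *Lanczos methods for the solution of nonsymmetric systems of linear equations*, SIAM J. Matrix Anal. Appl. 13 (1992), 926–943.

[13] Kane, D.M. *The correct exponent for the Gotsman–Linial conjecture*, Comput. Complexity 23 (2014), 151–175.

[14] Nachtigal, N.M., Reddy, S.C. and Trefethen, L.N. *How fast are nonsymmetric matrix iterations?*, SIAM J. Matrix Anal. Appl. 13 (1992), 778–795.

[15] Nakatsukasa, Y. and Tropp, J.A. *Fast and accurate randomized algorithms for linear systems and eigenvalue problems*, SIAM J. Matrix Anal. Appl. 45 (2024), 1183–1214.

[16] Ransford, T. *Potential theory in the complex plane*, Cambridge University Press, 1995.

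[17] Saad, Y. *Iterative methods for sparse linear systems*, 2nd ed., SIAM, Philadelphia, 2003.

[18] Solodov, M.V. and Svaiter, B.F. *A globally convergent inexact Newton method for systems of monotone equations*, in: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer (1998), 355–369.

[19] Sonneveld, P. *CGS, a fast Lanczos-type solver for nonsymmetric linear systems*, SIAM J. Sci. Stat. Comput. 10 (1989), 36–52.

[20] Sonneveld, P. *On the convergence behavior of IDR(s) and related methods*, SIAM J. Sci. Comput. 34 (2012), A2576–A2598.

[21] Strakoš, Z. and Tichý, P. *On efficient numerical approximation of the bilinear form $c^*A^{-1}b$*, SIAM J. Sci. Comput. 33 (2011), 565–587.

[22] Tong, C.H. and Ye, Q. *Analysis of the finite precision bi-conjugate gradient algorithm for nonsymmetric linear systems*, Math. Comp. 69 (2000), 1559–1575.
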